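\documentclass[11pt,floatfix]{revtex4-1}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\sech}{\mathrm{sech}}
\newcommand{\chag}{\chi_{\mathrm{ag}}}
\newcommand{\qea}{q_{\mathrm{EA}}}

\begin{document}
\title{Random Field Ising Model in finite dimensions and on the Bethe lattice:
fixed magnetization, aging and long term memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A spin glass phase has been predicted for the Random Field Ising Model with fixed magnetization on the Bethe lattice. We ask whether it shows up in the dynamics, and in finite dimensions. On $\Z^d$, for every $d$ and every positive temperature, we prove that Glauber dynamics has no long term memory if the fields have finite mean and a continuous density vanishing at infinity. For Gaussian fields, outside a countable set of intensities, the fluctuation-dissipation plot converges to the broken line of domain growth. A version for finite changes of the field covers bimodal fields and Kawasaki dynamics. For every nondegenerate field distribution, we also prove that the thermal fluctuations of the overlap vanish at fixed magnetization. The Bethe lattice of degree $k+1\ge3$ behaves differently. If $k\tanh^2\beta J>1$ and the fields are centered Gaussian and weak enough, a quench from infinite temperature does have long term memory.
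\end{abstract}

\maketitle

\section{Introduction}
\label{sec:Intro}

Whether the Random Field Ising Model (RFIM) has a spin glass phase was disputed for a long time. Replica calculations suggested that it does \cite{MY}. Krzakala, Ricci-Tersenghi and Zdeborov\'a \cite{KRZ} then showed that the spin glass susceptibility never exceeds the ferromagnetic one, and Chatterjee \cite{Cha} proved that the overlap concentrates for Gaussian fields. Both arguments rest on the positivity of correlations, which is lost when the magnetization is fixed. With this constraint, the cavity calculation of \cite{KRZ} does find a spin glass instability on the Bethe lattice.

Two questions were left open in \cite{KRZ}. Does the constrained model have such a phase in finite dimensions? Does this phase leave a trace in the dynamics? The second one was posed for finite dimensional lattices by Dom\'{\i}nguez, Lage-Castellanos and Mulet \cite{DLM}, in their study of the Bethe and Cluster Variational approximations. It is a natural question, because a symmetric quench of an infinite system stays at zero magnetization forever.

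The usual dynamical test for a spin glass is the response to a field applied in the remote past. In mean field spin glasses it stays positive, which is called long term memory \cite{CK}. In domain growth it is expected to vanish, so that the plot of response against correlation becomes flat below the Edwards-Anderson parameter. This expectation is supported by simulations and approximate theories \cite{Barrat,BBK}, also for the RFIM \cite{PRR,CCLZ}. It is not automatic, since it fails for the pure Ising chain at zero temperature \cite{LZ}. The general argument of Franz, M\'ezard, Parisi and Peliti \cite{FMPP} assumes that the limits of long times and small perturbations commute. We know of no earlier proof for the RFIM in its ordered phase.

Here we answer both questions at positive temperature, in the following sense.
\begin{itemize}
\item On $\Z^d$ the thermal fluctuations of the overlap vanish at fixed magnetization, for every nondegenerate field distribution (Theorem \ref{th:static}).
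\item On $\Z^d$ Glauber dynamics has no long term memory, for fields with finite mean and a continuous density vanishing at infinity. For Gaussian fields of all but countably many intensities we obtain the whole fluctuation-dissipation plot (Theorem \ref{th:fdt}). For any field distribution with finite mean, both Glauber and Kawasaki dynamics forget a resampling of the field at one site (Theorem \ref{th:resample}).
\item On the Bethe lattice, for symmetric fields with finite mean and a positive continuous density, the spin glass instability at zero magnetization forces long term memory. The instability occurs at every temperature below the spin glass temperature, if the field is weak enough (Theorem \ref{th:tree}).
\end{itemize}

The two sides are decided by the same property: whether, in the pure states reached by the dynamics, the cavity field at a site is independent of the random field at that site. On $\Z^d$ we prove that it is. On the tree we show that this independence would produce a stable replica symmetric solution.

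Several tools come from earlier work. We use Holley's entropy argument \cite{Holley}, Georgii's approach to canonical Gibbs measures \cite{Georgii} and the metastates of Aizenman and Wehr \cite{AW}. Phases are compared by adapting Sheffield's cluster swapping \cite{Sheffield} to the two replica representation of Chayes, Machta and Redner \cite{CMR}. One step of Lemma \ref{lem:limit} is a form of the single-replica equivalence of Newman, Read and Stein \cite{NRS}.

Section \ref{sec:Mod} defines the model and its dynamics. Section \ref{sec:Loc} describes the states seen at late times and in large boxes. Section \ref{sec:Fin} treats finite dimensions and Section \ref{sec:Bethe} the Bethe lattice. Conclusions are drawn in Section \ref{sec:Conc}, and the cluster argument is given in the Appendix.

\section{The Model}
\label{sec:Mod}

The spins $\sigma_i=\pm1$ live on $\Z^d$, $d\ge1$, or on the Bethe lattice, the infinite tree of degree $k+1\ge3$. We absorb the temperature in the parameters, so the Boltzmann weight is
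\begin{equation}
\exp\Big(J\sum_{\langle i,j\rangle}\sigma_i\sigma_j+\sum_i h_i\sigma_i\Big),\qquad 0<J<\infty .
\label{eq:weight}
\end{equation}
The fields $h_i$ are real, independent, identically distributed and not almost surely (a.s.) constant. We write $Y_i=h_i+J\sum_{j\sim i}\sigma_j$, and $\E$ averages over all randomness.

The heat bath operator $\Gamma_V$ resamples the spins of a finite set $V$ according to (\ref{eq:weight}), given the others. For an edge $e$, the operator $\Gamma_e$ resamples its two spins given their sum and all other spins. A measure is \emph{Gibbs} if it is invariant under every single site operator $\Gamma_i$, and hence under every $\Gamma_V$. It is \emph{canonical} if it is invariant under every $\Gamma_e$. Neighbor exchanges generate all permutations, so this means that any box has the law (\ref{eq:weight}) given its exterior and its magnetization. A Gibbs measure for the shifted fields $h+\lambda$ is canonical for $h$. A measure is \emph{pure} if it is trivial on tail events.

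Glauber dynamics has generator $\sum_i(\Gamma_i-1)$, and Kawasaki dynamics has generator $\sum_e(\Gamma_e-1)$. Whenever we discuss dynamics we make the following assumptions.
\begin{itemize}
\item $\E|h_0|<\infty$, and $\sigma(0)$ is independent of the fields.
\item On $\Z^d$ the law of $\sigma(0)$ is translation invariant. On the tree the initial spins are independent and unbiased.
\end{itemize}
We use some standard facts \cite{Liggett}. The semigroup $S_\tau$ preserves bounded continuous functions of $(h,\sigma)$, and it is the local limit of the dynamics on finite graphs. Gibbs measures are reversible for Glauber dynamics, and canonical measures for Kawasaki dynamics. With common clocks and update variables, Glauber dynamics is increasing in the initial spins and in the fields.

The autocorrelation is $C(t,s)=\E\,\sigma_0(t)\sigma_0(s)$. Let $\sigma^x$ be the Glauber dynamics with $h_0$ set equal to $x$. Add a field $a$ at the origin during $(s,t]$, and let $\chi(t,s;x)$ be the derivative of $\E\,\sigma^x_0(t)$ at $a=0$. Differentiating the update probabilities gives
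\begin{equation}
\chi(t,s;x)=\E\Big[\sigma^x_0(t)\sum_{r\in(s,t]}\big(\sigma^x_0(r)-\tanh Y_0(r)\big)\Big],
\label{eq:response}
\end{equation}
where $r$ runs over the update times of the origin. The response is therefore additive over time windows. Each window contributes at most twice its length, and by monotonicity its contribution is nonnegative. Also
\begin{equation}
F_t(x):=\E\,\sigma_0^x(t)\quad\mbox{satisfies}\quad F_t'(x)=\chi(t,0;x).
\label{eq:F}
\end{equation}
The integrated response is $\chi(t,s)=\E\chi(t,s;h_0)$. Its aging part and the \emph{long term memory} are
\[
\chag(t,\tau)=\chi(t,0)-\chi(t,t-\tau),\qquad
\chi_\infty=\lim_{\tau\to\infty}\limsup_{t\to\infty}\chag(t,\tau).
\]
Thus $\chag(t,\tau)$ is the response at time $t$ to a field switched off at time $t-\tau$. It is nonnegative and nonincreasing in $\tau$.

\section{Local equilibrium and pure phases}
\label{sec:Loc}

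\subsubsection*{Late times}

The first lemma holds on both graphs. For a law $P$ of $(h,\sigma)$ we write $P_h$ for the conditional law of $\sigma$, and $m_i$ for the conditional mean of $\sigma_i$ under $P_h$ given the tail.

\begin{lemma}
\label{lem:late}
Let $t_n\to\infty$ and suppose that the law of $(h,\sigma(t_n))$ converges weakly to $P$.

(i) $P_h$ is a.s. Gibbs for Glauber dynamics and canonical for Kawasaki dynamics. For each $\tau$, the law of $(h,\sigma(t_n-\tau))$ also converges to $P$.

(ii) For Glauber dynamics put $C_h(\tau)=P_h(\sigma_0S_\tau\sigma_0)$. For every bounded measurable $\psi$,
\[
\E\big[\psi(h_0)\chi(t_n,t_n-\tau;h_0)\big]\to\E\big[\psi(h_0)(1-C_h(\tau))\big].
\]
Moreover $C_h(\tau)$ decreases to $P_h(m_0^2)$ as $\tau\to\infty$.
\end{lemma}

\begin{proof}
(i) Run the dynamics on a graph with $N$ sites, either a box or a regular graph of large girth. Let $f_t$ be the density of $\sigma(t)$ with respect to the Gibbs measure $\Phi$ of this graph. Summing over the operators in the generator, the inequalities of Jensen and Pinsker give
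\[
-\frac{d}{dt}\Phi(f_t\log f_t)=\sum_\Gamma\Phi\big[(f_t-\Gamma f_t)\log f_t\big]
\ge\sum_\Gamma\Phi\Big[f_t\log\frac{f_t}{\Gamma f_t}\Big]
\ge\frac12\sum_\Gamma\|f_t-\Gamma f_t\|_{L^1(\Phi)}^2 .
\]
The mean initial entropy is at most $cN$, because $\E|h_0|<\infty$.

Fix one operator $\Gamma$ and a continuous local function $\varphi(h,\sigma)$ with $|\varphi|\le1$. On the infinite graph put $e(t)=\E(\varphi-\Gamma\varphi)(h,\sigma(t))$. This is the limit of the same quantity averaged over positions in the finite graph. By Cauchy-Schwarz and Fatou's lemma, $\int_0^\infty e(t)^2dt\le2c$. Since $e$ is Lipschitz, $e(t)\to0$, and the first claim follows. In particular any limit point of the laws at times $t_n-\tau$ is stationary. It evolves into $P$ in time $\tau$, so it equals $P$.

(ii) The response during a window of length $\tau$ is a bounded continuous function of the fields and of the starting configuration. By (i) its limit is computed by starting from $P_h$. Measurable $\psi$ are allowed because the law of $h_0$ is fixed. The measure proportional to $e^{a\sigma_0}P_h$ is stationary for the perturbed dynamics. Differentiating this statement at $a=0$ shows that the response from $P_h$ is $\Var(\sigma_0)-\Cov(\sigma_0,S_\tau\sigma_0)=1-C_h(\tau)$.

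Put $g_\tau=S_\tau\sigma_0$. By the spectral theorem $C_h(\tau)=\|g_{\tau/2}\|^2$ decreases and $g_\tau$ has a limit $g$ in $L^2(P_h)$. Since
\begin{equation}
-\frac{d}{d\tau}\|g_\tau\|^2=2\sum_\Gamma\|g_\tau-\Gamma g_\tau\|^2,
\label{eq:dirichlet}
\end{equation}
we have $\Gamma_ig=g$ for all $i$, so $g$ is tail measurable. Conditioning on a tail event $B$ preserves the Gibbs property, so $P_h(g_\tau1_B)=P_h(\sigma_01_B)$. Hence $g=m_0$.
\end{proof}

\subsubsection*{Phases in finite dimensions}

For the rest of this section the graph is $\Z^d$. A \emph{state} is a translation invariant law $P$ of $(h,\sigma)$, with the given law of $h$, such that $P_h$ is a.s. canonical. It is a \emph{Gibbs state} if $P_h$ is a.s. Gibbs. A \emph{phase} is an ergodic state.

Almost every ergodic component of a state is a phase. Indeed, distant translates of $\varphi-\Gamma_e\varphi$ are orthogonal in $L^2(P)$, so their spatial average vanishes. In the same way, the components of a Gibbs state are Gibbs states. Let $M(\sigma)$ be the upper limit of the mean spin in large centered boxes. It is constant in each phase.

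A canonical measure carries a chemical potential \cite{Georgii}. To see it, put
\[
a_i=1_{\{\sigma_i=1\}}(1-\tanh Y_i),\qquad b_i=1_{\{\sigma_i=-1\}}(1+\tanh Y_i).
\]
Let $\nu$ be canonical, and suppose that the spatial averages $\bar a,\bar b$ exist $\nu$-a.s. with $\bar a+\bar b>0$. By the ergodic theorem this holds a.s. in every state. If $i\ne j$ are not neighbors and $\varphi$ does not depend on $\sigma_i,\sigma_j$, exchanging the two spins gives $\nu(\varphi a_ib_j)=\nu(\varphi b_ia_j)$. Averaging over $j$ yields $\nu(\varphi a_i\bar b)=\nu(\varphi b_i\bar a)$ for local $\varphi$ not depending on $\sigma_i$. So the conditional mean of $\sigma_i$ given the other spins is $\tanh(Y_i+\lambda)$, where $e^{2\lambda}=\bar a/\bar b\in[0,\infty]$ is a tail function. By backward martingale convergence,
\begin{equation}
\nu(\,\cdot\,|\,\mbox{tail})=\alpha(h,\sigma).
\label{eq:tail}
\end{equation}
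Here $\alpha(h,\sigma)$ is the limit of the Gibbs measures in large boxes with fields $h+\lambda(h,\sigma)$ and boundary condition $\sigma$. Its definition does not involve $\nu$. In a phase $\lambda$ is constant, and $\lambda=\pm\infty$ gives the two constant configurations.

Finite dimension enters through the smallness of boundaries, which we use in two ways.

\begin{lemma}
\label{lem:surface}
(i) Let $\Phi$ be the Gibbs measure of a box $\Lambda$ with free boundary, and let $\nu\le e^K\Phi$ be a probability measure. Let $V$ be finite and let $\varphi$ be local, with $|\varphi|\le1$ and translates $\varphi_i$. Then
\[
\sum_i|\nu(\varphi_i-\Gamma_{V+i}\varphi_i)|\le c\sqrt{K|\Lambda|}.
\]
The sum omits a boundary layer. Its width and $c$ depend only on $\varphi$ and $V$.

(ii) Let $\mu,\mu'$ be Gibbs measures for fields $h,h'$. Suppose that $(h,h',\mu,\mu')$ has a translation invariant law and that $h_0'-h_0$ is integrable. Then $\E[(h_0'-h_0)(\mu'(\sigma_0)-\mu(\sigma_0))]\ge0$.
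\end{lemma}

\begin{proof}
(i) Split the sites $i$ into boundedly many classes, each consisting of well separated sites. Consider a class with $n$ sites and condition $\Phi$ on the exterior of all the sets $V+i$. The terms $\varphi_i-\Gamma_{V+i}\varphi_i$ become independent and centered, with ranges of length at most $2$. If $X$ is their sum with any fixed signs, the inequalities of Jensen and Hoeffding give $a\nu(X)\le\log\nu(e^{aX})\le K+a^2n/2$. Thus $\nu(X)\le\sqrt{2Kn}$.

(ii) In a box, $\log[\mu'(\sigma_\Lambda)/\mu(\sigma_\Lambda)]=\mathrm{const}+\sum_{i\in\Lambda}(h_i'-h_i)\sigma_i+O(|\partial\Lambda|)$. The integral of this function against $\mu'-\mu$ is nonnegative. Take expectations, divide by $|\Lambda|$ and let the box grow.
\end{proof}

The next fact is proved in the Appendix by the method of \cite{Sheffield}.

\begin{lemma}
\label{lem:swap}
If $P$ is a phase, $P_h$ is a.s. pure. If $P,P'$ are phases with magnetizations $m\ge m'$, then $P_h$ a.s. dominates $P'_h$ stochastically.
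\end{lemma}

Ordered measures with equal means coincide, so a phase is determined by its magnetization. Let $\mathcal M$ be the set of these magnetizations, and write $\mu_h^m$ for the conditional law in the phase $m$.

We fix convenient versions. Choose a countable $D\subset\mathcal M$ such that $m=\inf(D\cap[m,1])$ for every $m\in\mathcal M$. Define $\mu_h^m$ as the decreasing limit along $D\cap[m,1]$. It dominates the original version and has the same mean spin, so the two agree a.s. Now $\mu_h^m$ is jointly measurable, and it is increasing in $m$ for all $h$ outside one null set. By purity and ergodic decomposition,
\begin{equation}
\alpha(h,\sigma)=\mu_h^{M(\sigma)}\qquad\mbox{a.s. in every state.}
\label{eq:alpha}
\end{equation}

In an ordered coupling of the phases $m$ and $m'$, a spin differs with probability $|m-m'|/2$. So phases depend continuously on $m$. The set $\mathcal M$ is also closed. If $m_n\downarrow m$ in $\mathcal M$, the limiting state has mean spin $m$ and satisfies $M\le m_n$ a.s. for every $n$. Its components therefore have magnetization $m$. Increasing sequences are treated alike.

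\subsubsection*{Local limits and cavity fields}

Let $\Lambda_L$ be a box of side $L$. Multiply the weight (\ref{eq:weight}) of $\Lambda_L$ by a nonzero function $W_L(\sigma)\ge0$ that does not depend on the fields, and call the normalized measure $\nu_L$. Set the outside spins to $1$ and shift $(h,\nu_L)$ so that a uniformly chosen site of $\Lambda_L$ becomes the origin. A \emph{local limit} $(h,\nu)$ is a subsequential limit in law of this pair as $L\to\infty$, as in \cite{AW}.

Its law is translation invariant. Let $\nu^\circ$ be the normalization of $e^{-h_0\sigma_0}\nu$. Then
\begin{equation}
\big((h_i)_{i\ne0},\,\nu^\circ\big)\quad\mbox{is independent of }h_0,
\label{eq:indep}
\end{equation}
because this holds in finite volume and passes to the limit.

\begin{lemma}
\label{lem:limit}
If a local limit $\nu$ is a.s. canonical, then a.s. it is pure and equal to $\mu_h^m$ with $m=\nu(M)$.
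\end{lemma}

\begin{proof}
Averaging $\nu$ gives a state. By (\ref{eq:tail}) and (\ref{eq:alpha}), a.s. $\nu(\cdot|\mbox{tail})=\mu_h^{M}$. Since $\mu_h^m(\sigma_0)$ increases with $m$, we get $\Cov_\nu(\sigma_0,M)\ge0$.

Let $G(x)$ be the mean of $M$ under the normalization of $e^{x\sigma_0}\nu^\circ$. The spin $\sigma_0$ takes two values, so $G$ is strictly increasing if this covariance is positive, and constant otherwise. The variable $G(h_0)=\nu(M)$ is translation invariant, while the spatial average of $\tanh h_i$ is deterministic. Hence $G(h_0)$ is uncorrelated with $\tanh h_0$. With an independent copy $h_0'$ of $h_0$, (\ref{eq:indep}) gives
\[
\E\big[(\tanh h_0-\tanh h_0')(G(h_0)-G(h_0'))\big]=0 .
\]
The function $G$ is independent of $(h_0,h_0')$, and $h_0\neq h_0'$ with positive probability. Therefore $\Cov_\nu(\sigma_0,M)=0$ a.s. The same holds at every site, and averaging over sites gives $\Var_\nu(M)=0$.
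\end{proof}

A phase is only known to be a measurable function of the fields. In principle, changing one field could select a different pure measure. The next lemma excludes this.

\begin{lemma}
\label{lem:cavity}
For each $m\in\mathcal M$, the normalization of $e^{-h_0\sigma_0}\mu_h^m$ is a.s. a function of $(h_i)_{i\ne0}$ alone.
\end{lemma}

\begin{proof}
The case $|m|=1$ is trivial, so let the chemical potential $\lambda$ of the phase be finite. We realize the phase as a local limit.

Let $M_B$ be the mean spin in a box $B$, and put $\delta_\ell=\E\mu_h^m(|M_{\Lambda_\ell}-m|)$. Then $\delta_\ell\to0$. Let $A_L$ be the event that, for every $\ell\le\ell_L$, the average of $|M_B-m|$ over the boxes $B\subset\Lambda_L$ of side $\ell$ is at most $\delta_\ell+1/\ell$. By the ergodic theorem, $\E\mu_h^m(A_L)\to1$ if $\ell_L\to\infty$ slowly enough.

Take $W_L=e^{\lambda\sum_i\sigma_i}1_{A_L}$, which does not depend on the fields. Let $\Phi$ be the free Gibbs measure of $\Lambda_L$ for $h+\lambda$. In the box we have $\mu_h^m\le e^{cL^{d-1}}\Phi$. With probability tending to one, it follows that $\nu_L=\Phi(\cdot|A_L)\le2e^{cL^{d-1}}\Phi$. By Lemma \ref{lem:surface}(i), any local limit $\nu$ is a.s. Gibbs for $h+\lambda$, and hence canonical.

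Moreover $\E\nu(|M_{\Lambda_\ell}-m|)\le\delta_\ell+1/\ell$ for all $\ell$, so $M=m$ a.s. Lemma \ref{lem:limit} gives $\nu=\mu_h^m$. Given the other fields, $\nu^\circ$ is thus a function of $h_0$, and by (\ref{eq:indep}) it is independent of $h_0$. So it is constant in $h_0$.
\end{proof}

\section{Results for finite dimensions}
\label{sec:Fin}

\subsubsection*{Fixed magnetization}

Let $\mathcal W_L$ be the set of nonzero weights $W\ge0$ that depend only on $\sum_{i\in\Lambda_L}\sigma_i$ and on the boundary spins of $\Lambda_L$. It includes every fixed value of the magnetization, with free, periodic or fixed boundary conditions. Let $\langle\cdot\rangle_W$ be the average over two independent replicas $\sigma,\sigma'$ with weight $W$ times (\ref{eq:weight}). Their overlap in a box $B$ is $R_B=|B|^{-1}\sum_{i\in B}\sigma_i\sigma_i'$, and $R=R_{\Lambda_L}$.

\begin{theorem}
\label{th:static}
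For every $d\ge1$, every $0<J<\infty$ and every nondegenerate field distribution,
\[
\lim_{L\to\infty}\ \sup_{W\in\mathcal W_L}\E\big\langle(R-\langle R\rangle_W)^2\big\rangle_W=0 .
\]
\end{theorem}

\begin{proof}
Take any sequence $W_L\in\mathcal W_L$ and pass to a local limit $\nu$. Exchanges away from the boundary leave $W_L$ unchanged, so $\nu$ is canonical. By Lemma \ref{lem:limit} it is pure. Therefore $\nu(\sigma_0\sigma_j)^2-\nu(\sigma_0)^2\nu(\sigma_j)^2\to0$ a.s. as $|j|\to\infty$. By translation invariance, $\E\Var_{\nu\otimes\nu}(R_{\Lambda_\ell})\to0$ as $\ell\to\infty$.

Up to an error $O(\ell/L)$, $R$ is the average of $R_B$ over the boxes $B\subset\Lambda_L$ of side $\ell$. The variance is convex. Along the subsequence, the upper limit of the mean variance of $R$ is thus at most $\E\Var_{\nu\otimes\nu}(R_{\Lambda_\ell})$, for every $\ell$.
\end{proof}

\subsubsection*{Response after a quench}

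Let $\mu_h^+$ be the maximal Gibbs measure, and put $\qea=\E[\mu_h^+(\sigma_0)^2]$.

\begin{theorem}
\label{th:fdt}
Consider Glauber dynamics on $\Z^d$, with $d\ge1$ and $0<J<\infty$, started from a translation invariant law independent of the fields.

(a) If $h_0$ has finite mean and a continuous density $\rho$ vanishing at infinity, then $\chi_\infty=0$.

(b) Let $h_i=\bar h+Hg_i$ with standard Gaussian $g_i$. For every $H>0$ outside a countable set, which depends only on $d$, $J$ and $\bar h$,
\[
\lim_{s\to\infty}\ \sup_{t\ge s}\Big|\chi(t,s)-1+\max\{C(t,s),\qea\}\Big|=0 .
\]
\end{theorem}

\begin{proof}
Let $P$ be a Gibbs state, and put $q(P)=P(m_0^2)$. It is a mixture of phases with nonrandom weights. By (\ref{eq:alpha}) and Lemma \ref{lem:cavity}, $m_0=\tanh(h_0+Z)$ with a cavity field $Z$ independent of $h_0$. The mean of $\sigma_0$ given $h_0=x$ is therefore $F(x)=\E\tanh(x+Z)$, and
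\begin{equation}
\int\rho\,dF=\E\,\sech^2(h_0+Z)=1-q(P).
\label{eq:sumrule}
\end{equation}

(a) Let $t_n\to\infty$, with limit $P$ as in Lemma \ref{lem:late}. Then $\int\psi F_{t_n}\rho\,dx\to\int\psi F\rho\,dx$ for all bounded continuous $\psi$. The $F_{t_n}$ are increasing and $F$ is continuous, so $F_{t_n}\to F$ pointwise on the open set $\{\rho>0\}$. The measures $dF_{t_n}$ have mass at most $2$. Also $\rho$ is the uniform limit of the functions $(\rho-\delta)_+$, which have compact support in that set. From (\ref{eq:F}) and (\ref{eq:sumrule}) we conclude that
\begin{equation}
\chi(t_n,0)=\int\rho\,dF_{t_n}\to1-q(P).
\label{eq:total}
\end{equation}
By Lemma \ref{lem:late}(ii), $\chag(t_n,\tau)\to\E C_h(\tau)-q(P)$, and this tends to zero as $\tau\to\infty$.

If $\chi_\infty>0$, choose $t_n\ge n$ with $\chag(t_n,n)\ge\chi_\infty/2$ and pass to a convergent subsequence. By monotonicity $\chag(t_n,\tau)\ge\chi_\infty/2$ whenever $n\ge\tau$, a contradiction.

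(b) Gaussian integration by parts turns (\ref{eq:sumrule}) into $P(g_0\sigma_0)=H(1-q(P))$. By Lemma \ref{lem:surface}(ii), $P(g_0\sigma_0)\le P'(g_0\sigma_0)$ for all Gibbs states $P,P'$ with intensities $H<H'$. Only countably many $H$ can therefore admit two different values. For every other $H$, all Gibbs states have $q(P)=\qea$.

Take $t_n\ge s_n\to\infty$. Passing to a subsequence, the law at time $t_n$ converges to some $P$ and $t_n-s_n\to\tau_*\in[0,\infty]$. If $\tau_*<\infty$, Lemma \ref{lem:late} gives $C(t_n,s_n)\to\E C_h(\tau_*)\ge\qea$ and $\chi(t_n,s_n)\to1-\E C_h(\tau_*)$, as required.

Let $\tau_*=\infty$. For each $\tau$, eventually $\chi(t_n,t_n-\tau)\le\chi(t_n,s_n)\le\chi(t_n,0)$. Hence $\chi(t_n,s_n)\to1-\qea$, by Lemma \ref{lem:late} and (\ref{eq:total}). It remains to show that every limit point $C_*$ of $C(t_n,s_n)$ is at most $\qea$.

Fix $\tau$, and let $(h,\sigma',\sigma)$ be a limit of $(h,\sigma(s_n),\sigma(t_n-\tau))$ along a subsequence giving $C_*$. By the Markov property $C_*=\E[\sigma_0'\,(S_\tau\sigma_0)(\sigma)]$. Replacing $S_\tau\sigma_0$ by $\mu_h^{M(\sigma)}(\sigma_0)$ costs at most $(\E C_h(2\tau)-\qea)^{1/2}$, which tends to zero with $1/\tau$. Now condition on the translation invariant events of the triple. This fixes $M(\sigma)$. By the ergodic theorem the conditional law of $(h,\sigma')$ is its own ergodic component, the phase $M(\sigma')$. Thus
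\[
\E\big[\sigma_0'\,\mu_h^{M(\sigma)}(\sigma_0)\big]=\E\big[\mu_h^{M(\sigma')}(\sigma_0)\,\mu_h^{M(\sigma)}(\sigma_0)\big]\le\qea
\]
by Cauchy-Schwarz.
\end{proof}

The aging response is nonnegative in every sample. Part (a) therefore also controls single instances, in probability.

\subsubsection*{Bimodal fields and conserved magnetization}

For general fields we use a finite perturbation. Let $h'$ be obtained from $h$ by replacing $h_0$ with an independent copy $h_0'$. Let $\sigma'$ evolve with the fields $h'$ until time $t-\tau$, and with $h$ afterwards. The remanent magnetization is
\[
\Delta(t,\tau)=\E\big[\mathrm{sgn}(h_0'-h_0)\,(\sigma_0'(t)-\sigma_0(t))\big].
\]
For bimodal fields it measures the effect of having reversed one field in the past.

\begin{theorem}
\label{th:resample}
Let $d\ge1$, $0<J<\infty$ and $\E|h_0|<\infty$. For Glauber or Kawasaki dynamics on $\Z^d$, started from a translation invariant law independent of the fields,
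$\lim_{\tau\to\infty}\limsup_{t\to\infty}|\Delta(t,\tau)|=0$.
\end{theorem}

\begin{proof}
Let $\mathcal M'=\mathcal M$ for Kawasaki dynamics. For Glauber dynamics let $\mathcal M'$ be the closed subset of Gibbs phases. Put $g_\tau=S_\tau\sigma_0$, with the fields $h$. By Lemma \ref{lem:late}(i), each limit point of $\Delta(t,\tau)$ as $t\to\infty$ is an average over $m\in\mathcal M'$ of
\[
\E\big[\mathrm{sgn}(h_0'-h_0)\,\big(\mu_{h'}^m(g_\tau)-\mu_h^m(\sigma_0)\big)\big].
\]
Lemma \ref{lem:cavity} gives $\mu_{h'}^m\le e^{2|h_0'-h_0|}\mu_h^m$ a.s. After truncating $|h_0'-h_0|$, it suffices to prove that
\[
v_\tau(m)=\E\mu_h^m\big[(g_\tau-\mu_h^m(\sigma_0))^2\big]
\]
tends to zero uniformly on $\mathcal M'$. These functions are continuous in $m$ and decrease with $\tau$. By Dini's theorem, pointwise convergence is enough.

For Glauber dynamics it follows from purity, as in Lemma \ref{lem:late}(ii). For Kawasaki dynamics, (\ref{eq:dirichlet}) shows that the limit $g$ of $g_\tau$ satisfies $\Gamma_eg=g$ for every $e$. The normalization of $(2+g)\mu_h^m$ is then canonical, and under it $\alpha(h,\sigma)=\mu_h^m$ a.s. By (\ref{eq:tail}) it equals $\mu_h^m$, so $g$ is constant.
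\end{proof}

\section{Results for the Bethe lattice}
\label{sec:Bethe}

Put $\theta=\tanh J$ and $f(x)=\mathrm{arctanh}(\theta\tanh x)$. The replica symmetric equation for the law $Q$ of a message is
\begin{equation}
u\stackrel{d}{=}f(h+u_1+\dots+u_k),
\label{eq:RS}
\end{equation}
with independent variables on the right. It is the average case Bethe equation studied in \cite{DLM}. Solutions symmetric under $u\to-u$ describe zero magnetization when the fields are symmetric.

Feed independent messages of law $Q$ into the bottom of a tree. At each vertex $v$ put $X_v=h_v+\sum_wu_w$, summing over the children, and $u_v=f(X_v)$. For a descending path $v_1,\dots,v_n$ define
\[
c_n=\E\prod_{i=1}^nf'(X_{v_i})^2 .
\]
We have $|f|\le J$ and $f'(x)=\sinh2J/(\cosh2J+\cosh2x)$. Thus $0<f'\le\theta$ and $|(\log f')'|\le2$. Changing one message entering $v_n$ moves $X_{v_i}$ by at most $2J\theta^{n-i}$. It therefore changes the product by a factor of at most $A=e^{8J/(1-\theta)}$.

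Replacing such a message by an independent copy gives $A^{-1}c_nc_m\le c_{n+m}\le Ac_nc_m$. By subadditivity there is $\gamma=\gamma(Q)$ with
\begin{equation}
A^{-1}\gamma^n\le c_n\le A\gamma^n .
\label{eq:gamma}
\end{equation}
We call $Q$ \emph{unstable} if $k\gamma>1$. This is the de Almeida-Thouless criterion, the growth of the mean square of a perturbation, which is used in \cite{KRZ} to locate the spin glass phase.

\begin{theorem}
\label{th:tree}
Consider Glauber dynamics on the Bethe lattice of degree $k+1\ge3$, started from independent unbiased spins. Let $h_i=Hg_i$ with $H>0$, where $g_i$ has finite mean and an even, continuous, strictly positive density.

(a) If every symmetric solution of (\ref{eq:RS}) is unstable, then $\chi_\infty>0$. In fact, for every sequence $t_n\to\infty$,
\[
\lim_{\tau\to\infty}\limsup_{n\to\infty}\chag(t_n,\tau)>0 .
\]

(b) If $k\tanh^2J>1$, every symmetric solution is unstable for all sufficiently small $H$.
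\end{theorem}

For $k=3$, the connectivity of the square lattice, (b) covers all temperatures below $1.518$ in units of the coupling.

\subsubsection*{Absence of memory gives a stable solution}

To prove (a), suppose that the double limit vanishes along some sequence $t_n\to\infty$. We construct a symmetric solution with $k\gamma\le1$.

\emph{Step 1: the limiting messages.} Write $\eta=(h_i)_{i\ne0}$ and let $\rho$ be the density of $h_0$. The processes $\sigma^x$ increase with $x$. Apply Helly's selection theorem to countably many test functions, each a nonnegative function of $\eta$ times an increasing local function of $\sigma$. Along a subsequence, the law of $(\eta,\sigma^x(t_n))$ then converges to some $P^x$ for every $x$. The law of $(h,\sigma(t_n))$ converges to $P=\rho(x)dx\,P^x$. By Lemma \ref{lem:late}, $P^x$ is conditionally Gibbs for almost every $x$. Call these $x$ good.

Root the tree at $0$. Set $u_v^R=J\sigma_v$ for $|v|=R$, and compute $u_v^R$ for $0<|v|<R$ by the recursion above. These messages are increasing in $\sigma$ and do not involve $h_0$. Under a Gibbs measure they are determined by the conditional law of neighboring spins given the spins at distance at least $R$. By backward martingale convergence they have a.s. limits $u_v$. Given the tail, the spins form the Markov chain on the tree specified by these limits. In particular
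\[
m_0=\tanh(h_0+Z),\qquad Z=\sum_{v\sim0}u_v .
\]

\emph{Step 2: the messages do not depend on $h_0$.} Let $Z^x$ have the law of $Z$ under $P^x$. These laws increase stochastically with good $x$, and we couple them by quantiles. Take good $a<b$. The density $\rho$ is bounded below on $[a,b]$ and the aging response is nonnegative for each $x$. So its integral over $[a,b]$ also vanishes in the double limit. From (\ref{eq:F}) and Lemma \ref{lem:late}(ii) we obtain
\[
\E\tanh(b+Z^b)-\E\tanh(a+Z^a)=\int_a^b\E\,\sech^2(x+Z^x)\,dx .
\]
The increasing map $x\mapsto x+Z^x$ does not shrink distances. It sends Lebesgue measure on $[a,b]$ to a measure on $[a+Z^a,b+Z^b]$ with density at most one, and the missing mass is $Z^b-Z^a$. The left side therefore exceeds the right by at least $c\,\E(Z^b-Z^a)$, where $c=\sech^2(|a|+|b|+(k+1)J)$. Hence $\E Z^a=\E Z^b$.

In a joint limit of $\sigma^a(t_n)\le\sigma^b(t_n)$ all messages are ordered. They must then coincide at the neighbors of the root. Since $f$ is strictly increasing, they coincide everywhere. Thus, under $P$, the pair $(\eta,(u_v))$ is independent of $h_0$. Moreover, for every $v$,
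\begin{equation}
\lim_{R\to\infty}\lim_{n\to\infty}\E\big[u_v^R(\sigma^b(t_n))-u_v^R(\sigma^a(t_n))\big]=0 .
\label{eq:squeeze}
\end{equation}

\emph{Step 3: the branches are independent.} Choose good $a\le-1-(k+1)J$ and $b\ge1+(k+1)J$. For $|y|\le1$ define a process $\tilde\sigma$ in which the root ignores its neighbors: at each update it becomes $1$ with probability $p=(1+\tanh y)/2$. All other rules are unchanged. With common clocks and update variables,
\[
\sigma^a\le\tilde\sigma\le\sigma^b .
\]
The updates of the root form independent Poisson processes of plus and minus marks, with rates $p$ and $1-p$. The variable $U_v=u_v^R(\tilde\sigma(t_n))$ is a function of these marks, of $\sigma_0(0)$, and of the data of the branch containing $v$. By data we mean its fields, initial spins, clocks and update variables.

Let $D_s^\pm U_v$ be the change caused by adding a mark $\pm$ at time $s$. Then $D_s^+U_v\ge0\ge D_s^-U_v$. We use two standard facts about a bounded function $U$ of a Poisson process of rate $r$ on a finite interval \cite{LP}: $\partial_r\E U=\int\E D_sU\,ds$, and $\Var U\le r\int\E(D_sU)^2ds$. The first gives
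\[
I_v(p):=\frac{d}{dp}\E U_v=\int_0^{t_n}\E\big(|D_s^+U_v|+|D_s^-U_v|\big)\,ds .
\]
By the second, the mean variance of $U_v$ with respect to the marks is at most $2JI_v(p)$.

The initial spin of the root is controlled as well. Let $T$ be the first update time of the root or of a neighbor. A mark added before $T$ has the same effect as resetting $\sigma_0(0)$. If $U_v^\pm$ are the values for $\sigma_0(0)=\pm1$, then $\E[\min(T,t_n)(U_v^+-U_v^-)]\le I_v(p)$.

Fix a finite set of vertices $v$. Integrating over $p$ and using (\ref{eq:squeeze}), we can choose $p$ so that all their $I_v(p)$ tend to zero, as $n\to\infty$ and then $R\to\infty$. Each $U_v$ is then close in probability to a function of the data of its own branch. By (\ref{eq:squeeze}), so is $u_v^R(\sigma^a(t_n))$. The data of different branches are independent. Together with Step 2, this shows that under $P$ the field $h_0$ and the $k+1$ families $(h_v,u_v)$, one for each branch, are independent.

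The law $P$ is invariant under the automorphisms of the tree, so the same holds at every vertex, and all messages have one law $Q$. By induction, the fields at depths less than $n$ and the messages at depth $n$ are independent. Thus $Q$ solves (\ref{eq:RS}). It is symmetric because $P$ is invariant under $(h,\sigma)\to(-h,-\sigma)$.

\emph{Step 4: stability.} We use a linear estimator of the root spin, as in the reconstruction problem \cite{EKPS}. Let $D_v=\prod f'(X_w)$, over the path from the root to $v$ with the root excluded. Given the fields and the tail, differentiating the recursion gives $\Cov(\sigma_z,\sigma_v)=(1-m_z^2)D_v/D_z$ when $z$ is an ancestor of $v$. If $z$ is the last common ancestor of $v$ and $w$, the Markov property gives
\[
\Cov(\sigma_v,\sigma_w)=(1-m_z^2)D_vD_w/D_z^2 .
\]
Suppose that $k\gamma>1$, and put $T_n=\sum_{|v|=n}D_v(\sigma_v-m_v)$. We have $1-m_0^2\ge\sech^2(|h_0|+(k+1)J)$, and $h_0$ is independent of the $D_v$. By (\ref{eq:gamma}),
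\[
\E[T_n(\sigma_0-m_0)]=\E\Big[(1-m_0^2)\sum_{|v|=n}D_v^2\Big]\ge c(k\gamma)^n .
\]
On the other hand $\E T_n^2\le\sum_{v,w}\E[D_v^2D_w^2/D_z^2]$. If $|z|=j$, replacing the two messages that enter $z$ by independent copies bounds the summand by $A^2c_jc_{n-j}^2$, with $c_0=1$. There are $O(k^{2n-j})$ such pairs, so
\[
\E T_n^2\le c'\sum_{j=0}^n(k\gamma)^{2n-j}\le c''(k\gamma)^{2n}.
\]
Now $T_n$ is a function of the fields and of the spins at distance at least $n$. By Cauchy-Schwarz, the conditional mean of $\sigma_0$ given these variables stays at a positive $L^2$ distance from $m_0$. This contradicts backward martingale convergence. So $k\gamma\le1$, and (a) is proved.\hfill$\square$

\subsubsection*{Instability at weak fields}

To prove (b), suppose that symmetric solutions with $k\gamma\le1$ exist along a sequence $H\to0$. They satisfy $k^nc_n\le A$ for all $n$, and $A$ does not depend on $H$. A weak limit $Q$ is a symmetric solution at zero field with the same bounds. It is not $\delta_0$, for which $k^nc_n=(k\theta^2)^n\to\infty$. Hence $Q$ has positive variance. Its support is infinite, since $f$ is injective and a sum of $k\ge2$ variables with $r\ge2$ values takes more than $r$ values.

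Let $\Psi_n$ be the message at the top of a tree of depth $n$, as a function of its $k^n$ independent inputs. We use the orthogonal decomposition of Hoeffding \cite{ES}, in which level $j$ collects the components that depend on exactly $j$ inputs. Let $w_j(n)$ be the squared norm of level $j$ of $\Psi_n$. The derivative in one input is the product of $f'$ along its path, and its square varies by at most the factor $A$. Thus
\begin{equation}
\sum_{j\ge1}jw_j(n)=\sum_{\mathrm{inputs}\ v}\E\Var_v\Psi_n\le J^2Ak^nc_n\le J^2A^2,
\label{eq:levels}
\end{equation}
where $\Var_v$ is the variance in the input $v$ alone. Also $\sum_{j\ge1}w_j(n)=\Var(u)>0$. We reach a contradiction by proving the following claim.

\emph{For every centered $\varphi\in L^2(Q)$ and every $j$, level $j$ of $\varphi(\Psi_n)$ tends to zero in $L^2$.}

First take $j=1$ and $\varphi=\tanh$. The quantity $\tanh\Psi_n$ is the magnetization of an extra spin attached to the top of the tree. Set one input equal to $f(x)$, which amounts to attaching a leaf spin with field $x$. Conditioning on this leaf spin shows that $\tanh\Psi_n=B_0+B_1\tanh(x+y)$, where $B_0$, $B_1>0$ and $y\in[-J,J]$ do not depend on $x$. After averaging over the other inputs we get, up to an affine transformation,
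\[
\psi_\zeta(x)=\int\tanh(x+y)\,\zeta(dy)
\]
for a probability measure $\zeta$ on $[-J,J]$. In passing from depth $n$ to depth $n+1$, the squared norm of the first level is therefore multiplied by
\[
r(\zeta)=\frac{k\,\Var\,\E[\psi_\zeta(u_1+\dots+u_k)\,|\,u_1]}{\Var\,\psi_\zeta(u_1+\dots+u_k)}\le1 .
\]
Equality would make $\psi_\zeta(u_1+\dots+u_k)$ a sum of functions of single variables on the support. Fix support points $u_1\ne u_1'$ and $u_3,\dots,u_k$. The difference of $\psi_\zeta$ at the two resulting sums would be constant for $u_2$ in the support. This difference is analytic in $u_2$, and the support is infinite and compact, so it would be constant on the real line. That is impossible, since it never vanishes and tends to zero at infinity.

By compactness $\sup_\zeta r(\zeta)<1$, so the first level of $\tanh\Psi_n$ tends to zero. Now let $\varphi$ be Lipschitz. Raising one input changes $\varphi(\Psi_n)$ by at most a constant times the nonnegative change of $\tanh\Psi_n$. So its first level tends to zero too. By density the claim holds for $j=1$ and all $\varphi$.

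The higher levels follow by an argument familiar from the theory of black noise \cite{TV}. Let $j\ge2$ and assume the claim for all lower levels. Write $\Psi_{r+n}$ as $\Psi_r$ applied to independent copies of $\Psi_n$. For large $r$ the first level of $\varphi(\Psi_r)$ is arbitrarily small. The rest can be approximated in $L^2$ by a finite sum of products, each of at least two centered functions of distinct inputs. These errors do not change when copies of $\Psi_n$ are substituted, because they have law $Q$. As $n\to\infty$, each factor lives asymptotically on levels at least $j$. Each product then lives on levels at least $2j>j$. This proves the claim, which contradicts (\ref{eq:levels}), and (b) follows.\hfill$\square$

\section{Conclusions}
\label{sec:Conc}

We have compared the RFIM on $\Z^d$ and on the Bethe lattice by the standard tests for a spin glass. The contrast is sharpest for weak centered Gaussian fields and a quench from infinite temperature. On the Bethe lattice, below the spin glass temperature, the model has long term memory although all its couplings are ferromagnetic. The cause is the instability found in \cite{KRZ} at zero magnetization. In every finite dimension the same quench has no long term memory, and fixing the magnetization does not break replica symmetry.

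All the results concern positive temperatures, and they give no rates of convergence. Theorem \ref{th:static} controls the overlap, and does not assert that the spin glass susceptibility is bounded. For bimodal fields we control a reversal of the field, but not the linear response. On the Bethe lattice we prove that the memory is positive, and leave open its value and the shape of the fluctuation-dissipation plot.

\section{Appendix: Cluster swapping for two replicas}
\label{ap:swap}

We prove Lemma \ref{lem:swap}. It is enough to show that phases are pure and that any two are stochastically comparable. The cases $\lambda=\pm\infty$ are trivial.

Suppose first that the chemical potentials differ, say $\lambda>\lambda'$. Apply Lemma \ref{lem:surface}(ii) to the maximal and minimal Gibbs measures $\mu^\pm$. Outside a countable set of values $\lambda''$, the measures $\mu^\pm_{h+\lambda''}$ have the same mean spin and hence coincide a.s. For such a value in $(\lambda',\lambda)$, monotonicity in the field gives
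\[
P_h\ge\mu^-_{h+\lambda}\ge\mu^-_{h+\lambda''}=\mu^+_{h+\lambda''}\ge\mu^+_{h+\lambda'}\ge P_h' .
\]

Now let both phases have the same finite $\lambda$, which we absorb in $h$, and magnetizations $m\ge m'$. Sample $(\sigma,\sigma')$ from $P_h\otimes P_h'$, and put $s_i=(\sigma_i+\sigma_i')/2$ and $d_i=(\sigma_i-\sigma_i')/2$. Following \cite{CMR}, open each edge with $d_i=d_j\ne0$ independently with probability $1-e^{-4J}$, and close all other edges. Call the joint law $\Pi_h$. A \emph{cluster} is a connected component of $\{d\ne0\}$ under open edges.

The measure $\Pi_h$ is Gibbs for a system of spins and edges with the following weights.
\begin{itemize}
\item A site has weight $e^{2h_is_i}$.
\item An open edge requires $d_i=d_j\ne0$ and has weight $2\sinh2J$.
\item A closed edge has weight $e^{-2J}$ if $d_id_j\ne0$, and $e^{2Js_is_j}$ otherwise.
\end{itemize}
Changing the sign of $d$ on a cluster swaps the two replicas there and preserves all the weights. In this system $\Gamma_V$ resamples the spins in $V$ and the edges meeting $V$. Lemma \ref{lem:surface}(i) holds for it with the same proof.

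\emph{There is at most one infinite cluster.} Suppose that their number equals $r\in\{2,3,\dots,\infty\}$ with positive probability. By ergodicity of the fields, this probability is a.s. independent of $h$. Condition on the event, and then set $d=1$ on all infinite clusters. Call the resulting law $\tilde\Pi_h$.

Let $\Phi$ be the free measure of the system in a box $\Lambda$. There we have $\Pi_h\le e^{c|\partial\Lambda|}\Phi$. Seen from inside the box, our modification changes signs only on clusters that touch its boundary. Each configuration thus has at most $2^{|\partial\Lambda|}$ preimages, all of the same weight, and so $\tilde\Pi_h\le e^{c'|\partial\Lambda|}\Phi$. By Lemma \ref{lem:surface}(i) and translation invariance, $\tilde\Pi_h$ is a.s. invariant under every $\Gamma_V$.

Choose a box $V$ that meets at least $\min(r,3)$ infinite clusters with positive probability. Call a neighbor of $V$ an exit if it lies in an infinite cluster after $V$ is removed. Under $\tilde\Pi_h$ every exit has $d=1$. Given the exterior, the following event therefore has positive probability: $d=1$ on $V$, all edges inside $V$ and from $V$ to the exits are open, and the other edges leaving $V$ are closed.

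If $r$ is finite, this event lowers the number of infinite clusters, which is impossible. If $r=\infty$, it makes $V$ a fully open box whose removal splits its cluster into at least three infinite parts. The counting argument of Burton and Keane \cite{BK} shows that $\Lambda$ contains at most $O(|\partial\Lambda|)$ disjoint boxes of this kind. This contradicts their positive density.

\emph{The sign of the infinite cluster.} Return to $\Pi$, and let $B$ be the event that there is an infinite cluster with $d=-1$. Finite clusters can be swapped without changing $B$, so $\E[d_01_B]$ is minus the probability that $B$ occurs with the origin in the infinite cluster. Since $B$ is translation invariant, the ergodic theorem also gives $\E[d_01_B]=\Pi(B)(m-m')/2\ge0$. Thus a.s. no site lies in such a cluster, and $\Pi(B)=0$.

\emph{Conclusion.} Let $\varphi$ be a local function, and swap all finite clusters that meet its support. This preserves $\Pi_h$. On the support, the new $\sigma$ is at least the old $\sigma'$. For increasing $\varphi$ we get $P_h(\varphi)\ge P_h'(\varphi)$.

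If $P=P'$, both signs are excluded and all clusters are finite. The swap then turns $\varphi(\sigma)$ into $\varphi(\sigma')$ and changes only finitely many spins. For every tail event $E$ this gives $P_h(\varphi1_E)=P_h(\varphi)P_h(E)$, so $P_h$ is pure.\hfill$\square$

\end{document}
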